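\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}

\title{Memory and Generalization of Tikhonov-Regularized Recurrent Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single real-valued recurrent unit can store an unlimited amount of information. The known limits on the memory of recurrent networks therefore assume finite precision, noise in the state, or a linear readout. This paper shows that the Tikhonov penalty imposes such a limit by itself, and finds its exact order. Suppose that a network with $n$ state variables has mean squared input gradient $R$ on Gaussian inputs. Then its past can be replaced by a message of $O(1+nR/\varepsilon^2)$ bits on average, at the cost of a root mean square error $\varepsilon$ in the output. The bound does not depend on the weights, the activations, the precision or the sequence length $T$, and Long Short-Term Memory (LSTM) networks attain it. The whole computation can also be carried out in one pass with a memory that is larger by a factor $O(\log^2T)$. Finally, for fixed $n$, $R$ and $\varepsilon$, all such networks together have metric entropy $T\,\mathrm{polylog}(T)$. They can thus be learned from a nearly linear number of examples, with no bound on the weights.
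\end{abstract}

\section{Introduction}
\label{sec:intro}
A recurrent network with $n$ state variables reads $x=(x(1),\dots,x(T))$, $x(t)\in\R^X$, and computes
\begin{equation}
\label{eq:net}
q(t)=\Phi_t(q(t-1),x(t))\in\R^n,\qquad M(x)=\Psi(q(T))\in\R^Y,
\end{equation}
where $q(0)$ is fixed. In this paper $\Phi_t$ and $\Psi$ are arbitrary locally Lipschitz maps. An LSTM network \cite{HS} with $N_h$ units is a special case with $n=2N_h$. Stacked networks, ReLU networks and state-space models are special cases too.

Tikhonov regularization penalizes the derivative of $M$ with respect to $x$. It was obtained in \cite{Bishop} as the small-noise limit of training with input noise, and it was adapted to recurrent networks in \cite{WM}. Turkin \cite{Turkin} proposed a version for LSTM networks with two aims: to prevent overfitting, and to avoid the memory loss that dropout causes. This leaves two questions. How much can a network with a small penalty remember, and how many examples does it need?

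The known answers rest on assumptions about the inside of the network. With no assumptions, a few real units hold an unbounded tape \cite{SS}. Memory is limited if the readout is linear \cite{Jaeger,Dambre}, if the state is noisy \cite{MO}, or if the recurrence is a contraction \cite{MH}. Lower bounds for recall and copying count the bits of a finite-precision state \cite{Arora,Jelassi}. For generalization, there are bounds in terms of weight norms \cite{CLZ} and bounds for networks with noise in every neuron \cite{PA}. For noiseless sigmoid networks with arbitrary weights, the standard upper bound is quadratic in $T$ and the lower bound is linear \cite{KM,KS}.

The penalty implies none of these assumptions. It sees only the input--output map, so the state may be encoded at arbitrarily fine scales and decoded with arbitrarily large weights. Nevertheless, it is shown here that the penalty $R$ and the dimension $n$ answer both questions for Gaussian inputs.
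\begin{itemize}
\item At accuracy $\varepsilon$, the network retains $O(1+nR/\varepsilon^2)$ bits about its past (Theorem~\ref{thm:memory}). LSTM networks attain this order (Theorem~\ref{thm:lstm}). In particular, for $n\gtrsim\log k$ and $n\lesssim k$, the least penalty with which $k$ bits can be recalled is $\Theta(k/n)$.
\item The network can be replaced by a one-pass algorithm that keeps $O(\log T+nR\varepsilon^{-2}\log^2T)$ bits on average (Theorem~\ref{thm:stream}).
\item The class of all such networks has metric entropy at most $T(2^Dn\log T)^{O(D)}$, where $D=\lceil 4R/\varepsilon^2\rceil$ (Theorem~\ref{thm:cover}). Without the bound on $n$ the entropy is $T^{\Omega(D)}$, and without the bound on $R$ it is infinite.
\end{itemize}

Section~\ref{sec:penalty} defines the penalty and relates it to the state. Section~\ref{sec:memory} proves the three theorems on memory, Section~\ref{sec:learning} treats learning, and Section~\ref{sec:conclusion} states what remains open.

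\section{The Penalty and the State}
\label{sec:penalty}
The inputs $x(t)$ are independent standard Gaussian vectors. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, $\|\cdot\|_*$ is the sum of the singular values, and $\|\cdot\|_p$ is the $L^p$ norm. The letter $C$ denotes absolute constants. For an interval $J$ of times, put
\begin{equation}
R_J=\E\sum_{t\in J}\Bigl\|\frac{\partial M}{\partial x(t)}\Bigr\|^2,\qquad R=R_{[1,T]}.
\end{equation}
It is assumed that $R$ and $\E\|M\|^2$ are finite. If $\|M(\hat x)-M(x)\|\le\gamma\|\hat x-x\|$ for all inputs, then $R\le Y\gamma^2$. The upper bounds below therefore apply to every regularizer that bounds the output perturbation.

They also extend, with $L^2R$ in place of $R$, to independent inputs $x(t)=\phi_t(z(t))$ with $z(t)$ Gaussian and $\phi_t$ $L$-Lipschitz. One absorbs $\phi_t$ into $\Phi_t$ and draws $z(t)$ from its conditional law given $x(t)$, or averages over that law. This covers uniform inputs. It also covers bounded tokens with added Gaussian noise, where $L$ depends on the noise level \cite{MS}.

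The architecture enters only through the following observation, which goes back to Abelson's work on exact computation with real messages \cite{Abelson}.

\begin{prop}
\label{prop:rank}
Let $J$ be an interval. Write $x=(P,z,u)$ for the inputs before, in and after $J$. Let $F(z,P)\in\R^m$ be the coefficients of $M(P,z,\cdot)$ with respect to a finite orthonormal system in $L^2(u;\R^Y)$. Then $F(\cdot,P)$ lies in the Gaussian Sobolev space $W^{1,2}$ for almost every $P$, and
\begin{equation}
\bigl(\E\|D_zF\|_*\bigr)^2\le n\,\E\|D_zF\|^2\le nR_J .
\end{equation}
\end{prop}

\begin{proof}
By Fubini's theorem, the weak derivative $D_zF$ consists of the coefficients of $D_zM$. Bessel's inequality gives the second bound. Let $q$ be the state at the end of $J$. Both $q$ and $M$ are differentiable in $z$ almost everywhere. For fixed $u$ the output is a locally Lipschitz function of $q$, so $D_zM$ vanishes on the kernel of $D_zq$. This kernel has codimension at most $n$ and does not depend on $u$. Hence $D_zF$ has rank at most $n$, and $\|D_zF\|_*\le\sqrt n\,\|D_zF\|$.
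\end{proof}

The law of $u$ plays no role here, provided that $u$ is independent of $(P,z)$.

\section{The Memory of a Regularized Network}
\label{sec:memory}
The image of $F$ has dimension at most $n$, but it may be dense in a space of much higher dimension. The task is to turn the bound on the derivative into a bound on the distribution of $F$.

\subsection{The upper bound of the Gaussian correlation}
For a square integrable random vector $F$ in $\R^m$, let
\[
w(F)=\sup\E\langle G,F\rangle,
\]
where the supremum is over all couplings of $F$ with a standard Gaussian vector $G$. This quantity is positively homogeneous and invariant under isometric embeddings. It satisfies $|w(F)-w(F')|\le\sqrt m\,\|F-F'\|_2$. For a standard Gaussian $Z$, the singular value decomposition gives $w(AZ)\le\|A\|_*$.

The next inequality is a tool and is not claimed as new. The corresponding minimizing property of optimal transport maps appears in \cite{Synth}, and it extends the multi-bubble inequality of \cite{MN}. A proof is included for completeness. It combines H\"ormander's $L^2$ method, a stability estimate related to \cite{MX}, and the semigroup argument of \cite{BL}.

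\begin{prop}
\label{prop:corr}
If $Z$ is standard Gaussian in $\R^k$ and $F:\R^k\to\R^m$ belongs to $W^{1,2}$, then
\begin{equation}
w(F(Z))\le\E\|DF(Z)\|_* .
\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1: an $L^2$ estimate.} In Steps 1 and 2, $z$ is standard Gaussian in $\R^m$. Let $\psi$ be smooth, with $S=D^2\psi$ bounded above and below by positive multiples of the identity. For a vector field $u$ put $\delta u=\sum_i(z_i-\partial_i)u_i$. For test fields,
\[
\E\,\delta u\,\delta v=\E\langle u,v\rangle+\E\sum_{i,j}\partial_ju_i\,\partial_iv_j .
\]
On a field $\Omega$ of skew-symmetric matrices, let $\delta$ act row by row. Put $\|\Omega\|_S^2=\E\tr(\Omega^TS\Omega)$, and let $\kappa(\Omega)_{abc}$ be the cyclic sum of $\partial_a(S\Omega+\Omega S)_{bc}$.

Since $D^3\psi$ is symmetric and $\Omega$ is skew, $S\delta\Omega=\delta(S\Omega)$. For the same reason, every test field satisfies
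\[
\E\langle S\delta\Omega,\delta\Omega\rangle=\|\Omega\|_S^2+\E\sum_{a,b,i,j}S_{ab}\,\partial_j\Omega_{ai}\,\partial_i\Omega_{bj}.
\]
At a given point, choose a basis in which $S$ is diagonal, with entries $s_a$. The terms with $i=j$ are nonnegative, and the other terms split according to triples of distinct indices. The triple $\{1,2,3\}$ contributes $-p^TQp$, where
\[
p=\begin{pmatrix}\partial_1\Omega_{23}\\ \partial_2\Omega_{31}\\ \partial_3\Omega_{12}\end{pmatrix},\qquad
Q=\begin{pmatrix}0&s_3&s_2\\ s_3&0&s_1\\ s_2&s_1&0\end{pmatrix}.
\]
The matrix $Q$ has zero trace and positive determinant, so it has exactly one positive eigenvalue. With $e=(1,1,1)^T$, the reverse Cauchy inequality gives $p^TQp\le(e^TQp)^2/e^TQe$. Moreover $e^TQp=\kappa(\Omega)_{123}$, because the third derivatives of $\psi$ cancel in the cyclic sum. Thus, with a constant $c_S$,
\begin{equation}
\label{eq:basic}
\|\Omega\|_S^2\le\E\langle S\delta\Omega,\delta\Omega\rangle+c_S\,\E\|\kappa(\Omega)\|^2 .
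\end{equation}

For a smooth vector field $\alpha$, let $\Omega_\alpha$ be the skew solution of $S\Omega_\alpha+\Omega_\alpha S=D\alpha-D\alpha^T$. Then $\kappa(\Omega_\alpha)=0$. Also $\langle\Omega_\alpha,\Omega\rangle_S=\E\langle\alpha,\delta\Omega\rangle$ whenever $\alpha$ or $\Omega$ is a test field.

Take a test field $\Omega$, and let $\Omega'$ be its $\|\cdot\|_S$-orthogonal projection onto the closed subspace where $\kappa=0$ weakly. Pairing with $\Omega_\alpha$ for test fields $\alpha$ shows that $\delta\Omega'=\delta\Omega$. The system $(\delta,\kappa)$ has injective symbol. Indeed, if $\xi\ne0$, $\Omega\xi=0$ and $\xi\wedge(S\Omega+\Omega S)=0$, then $S\Omega+\Omega S=\xi\wedge\eta$ is orthogonal to $\Omega$, which forces $\Omega=0$. Hence $\Omega'$ is smooth by elliptic regularity. Apply \eqref{eq:basic} to $\chi\Omega'$, with cutoffs $\chi\uparrow1$ whose gradients tend to zero uniformly. This gives $\|\Omega'\|_S^2\le\E\langle S\delta\Omega,\delta\Omega\rangle$.

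Now let $B$ be a constant symmetric matrix and $\alpha=SBz$. Then $D\alpha-D\alpha^T=SB-BS$. So $\Omega_\alpha$ has entries $(s_a-s_b)B_{ab}/(s_a+s_b)$, and $\|\Omega_\alpha\|_S^2\le\E\tr(SB^2)$. Since $\E\langle\alpha,\delta\Omega\rangle=\langle\Omega_\alpha,\Omega'\rangle_S$,
\begin{equation}
\label{eq:dual}
\bigl(\E\langle SBz,\delta\Omega\rangle\bigr)^2\le\E\tr(SB^2)\cdot\E\langle S\delta\Omega,\delta\Omega\rangle .
\end{equation}
By mollifying and adding a small quadratic, \eqref{eq:dual} extends to every convex Lipschitz $\psi$. Then $S$ is a matrix measure, and $\E$ means integration against the Gaussian density.

\emph{Step 2: simplices.} Let $v_0,\dots,v_m\in\R^m$ be affinely independent, and put
\[
g(K,c)=\E\max_i\langle v_i,K^{1/2}z+c\rangle\qquad(K\succ0).
\]
This function is smooth, and $D_c^2g\succ0$. For $y$ in the interior of the simplex, let $F_y$ take the values $v_i$ and have mean $y$. Put $W(K,y)=\min_c\,(g(K,c)-\langle c,y\rangle)$.

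Then $W(K,y)$ is the maximal correlation of $F_y$ with $N(0,K)$. Indeed, it bounds every coupling, and the maximizing vertex at the optimal $c$ gives a coupling with equality. Write $L=D_c^2g$ at the optimal $c$. Then $D_y^2W=-L^{-1}$, and $D_KW=L/2$ by the heat equation. Homogeneity of degree $1/2$ in $K$ gives $W=\tr(KL)$.

The function $W$ is concave in $K$. By a linear change of variables, it is enough to check the second derivative at $K=I$. Let $\psi(z)=\max_i\langle v_i,z+c\rangle$ and $S=D^2\psi$. Along $K=I+sB$, Gaussian integration by parts gives
\[
4g_{ss}=\E\langle SBz,Bz\rangle-\E\tr(SB^2),\qquad 2g_{sc}=\E SBz,\qquad g_{cc}=\E S .
\]
Therefore
\begin{equation}
\label{eq:second}
4W_{ss}=\min_{b\in\R^m}\E\langle S(Bz-b),Bz-b\rangle-\E\tr(SB^2).
\end{equation}
In the Hilbert space with squared norm $\E\langle Su,u\rangle$, let $\omega$ be the projection of $Bz$ onto the closure of the fields $\delta\Omega$. By \eqref{eq:dual}, $\E\langle S\omega,\omega\rangle\le\E\tr(SB^2)$. The measure $S(Bz-\omega)$ annihilates every $\delta\Omega$, so it is curl-free and is the gradient of a function. That function is constant on each cell where $\psi$ is affine. By affine independence, it equals $\langle b,\nabla\psi\rangle$ plus a constant, for some $b$. Hence $S\omega=S(Bz-b)$, and \eqref{eq:second} is nonpositive.

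From now on $L$ is taken at $K=I$. Concavity gives $W(K,y)\le\frac12(W(I,y)+\tr KL)$, and this extends to $K\succeq0$ by continuity. Couple $F_y$ in any way with a standard Gaussian $\xi\in\R^k$. Put
\[
A=\E F_y\xi^T,\qquad a=\tr(A^TL^{-1}A),\qquad K=L^{-1}AA^TL^{-1}.
\]
Then $a=\E\langle L^{-1}A\xi,F_y\rangle\le W(K,y)$ and $\tr KL=a$. Consequently
\begin{equation}
\label{eq:moment}
\tr(A^TL^{-1}A)\le W(I,y)=w(F_y).
\end{equation}

\emph{Step 3: interpolation.} Let $Z_t$ be a Brownian motion in $\R^k$. Suppose first that $F$ is measurable and takes exactly the values $v_i$, each with positive probability. The martingale $y_t=\E[F(Z_1)\mid Z_t]$ satisfies
\[
dy_t=\frac{A_t\,dZ_t}{\sqrt{1-t}},\qquad A_t=\E[F(Z_1)\xi^T\mid Z_t],\qquad \xi=\frac{Z_1-Z_t}{\sqrt{1-t}} .
\]
By It\^o's formula and \eqref{eq:moment}, the process $W(I,y_t)/\sqrt{1-t}$ has nonnegative drift. It is bounded on compact subintervals of $[0,1)$. Writing $w(\cdot\mid Z_t)$ for $w$ of the conditional law, one obtains
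\begin{equation}
\label{eq:interp}
\sqrt{1-t}\;w(F(Z_1))\le\E\,w(F(Z_1)\mid Z_t).
\end{equation}
The values of any finitely valued $F$ become affinely independent after small coordinates are appended. Both sides of \eqref{eq:interp} are continuous in $L^2$, so \eqref{eq:interp} holds for all $F\in L^2$.

If $F$ is smooth with bounded derivatives, then $F(Z_1)=F(Z_t)+\sqrt{1-t}\,DF(Z_t)\xi+O(1-t)$ in $L^2$. Letting $t\to1$ proves the proposition for such $F$, and these maps are dense in $W^{1,2}$.
\end{proof}

\subsection{The upper bound of the memory}
The next step turns correlation into bits. Comparisons between Gaussian correlation and estimation error are studied in \cite{Integrated}; only an elementary one is needed here.

\begin{prop}
\label{prop:code}
Let $Z$ be standard Gaussian, and let $P$ be an independent random vector. Let $F(Z,P)\in\R^m$ be square integrable, with $F(\cdot,P)\in W^{1,2}$ and $\Lambda=\E\|D_zF\|_*<\infty$. For every $\beta\ge1$ there is a binary word $U=U(Z,P)$, from a prefix code that depends on $P$, such that
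\[
\E|U|\le C\beta,\qquad \E\|F-\E[F\mid U,P]\|^2\le\Lambda^2/\beta .
\]
\end{prop}

\begin{proof}
The case $\Lambda=0$ is trivial. Otherwise let $V=\sqrt\tau F+G$ with an independent standard Gaussian $G$. Put $\bar F=\E[F\mid V,P]$ and $e(\tau)=\E\|F-\bar F\|^2$. Since $\E\langle G,F\rangle=0$ and $\bar F-F$ is orthogonal to $V$ and $\bar F$,
\[
\E\langle G,\bar F\rangle=\E\langle V-\sqrt\tau F,\bar F-F\rangle=\sqrt\tau\,e(\tau).
\]
Let $F'$ be a fresh sample from the law of $F$ given $(V,P)$. Given $P$, it has the same law as $F$, and $\E\langle G,F'\rangle=\E\langle G,\bar F\rangle$. Proposition~\ref{prop:corr} therefore gives $e(\tau)\le\Lambda/\sqrt\tau$.

The identity $I(Z;V\mid P)=\frac12\int_0^\tau e(s)\,ds$ of \cite{GSV} bounds the mutual information by $\Lambda\sqrt\tau$ nats. Take $\sqrt\tau=3\beta/\Lambda$. Then the information is at most $3\beta$ nats and the error is at most $\Lambda^2/(3\beta)$.

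Let $I$ be this information in bits. The conditional strong functional representation lemma \cite{LE} realizes $V$ as a function of $(Z,P)$ and an independent seed. The entropy of $V$, given $P$ and the seed, is at most $I+\log_2(I+1)+4$. Encode $V$ by a Shannon code for this conditional law. By Markov's inequality, for some value of the seed both the mean length and the error are at most three times their averages. Fix that value.
\end{proof}

\begin{thm}
\label{thm:memory}
Fix a time $t$. Let the continuation $u$, which consists of the later inputs and possibly a query, have any law independent of $x(1),\dots,x(t)$. For every $\varepsilon>0$ there is a prefix-coded message $U=U(x(1),\dots,x(t))$ such that
\[
\E|U|\le C\Bigl(1+\frac{nR_{[1,t]}}{\varepsilon^2}\Bigr),\qquad \E\|M-\E[M\mid U,u]\|^2\le\varepsilon^2 .
\]
More generally, let $J$ be an interval, write $x=(P,z,u)$ as in Proposition~\ref{prop:rank}, and let $\beta\ge1$. There is a word $U_J=U_J(z,P)$, from a prefix code that depends on $P$, such that
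\begin{equation}
\label{eq:block}
\E|U_J|\le C\beta,\qquad \E\|M-\E[M\mid P,U_J,u]\|^2\le nR_J/\beta .
\end{equation}
\end{thm}

\begin{proof}
If $R_J=0$, the empty word works. Otherwise choose a finite orthonormal system in $L^2(u;\R^Y)$ that approximates $M$ with mean squared error at most $nR_J/(2\beta)$. Apply Proposition~\ref{prop:code}, with $2\beta$, to the coefficients. By Proposition~\ref{prop:rank}, $\Lambda^2\le nR_J$. The two errors are orthogonal, which proves \eqref{eq:block}. For the first statement take $J=[1,t]$ and $\beta=1+nR_J/\varepsilon^2$.
\end{proof}

For recall there is an explicit constant. Let $b_1,\dots,b_k$ be independent fair signs, computed from the first $t$ inputs in any way. Let the query $i$ be uniform, and suppose that the answers $M_i$ satisfy $\frac1k\sum_i\E(M_i-b_i)^2\le e<1$. Couple $F=(M_i)_i/\sqrt k$ with $G_i=b_i|g_i|$, where the $g_i$ are new standard Gaussians. Since $\frac1k\sum_i\E b_iM_i\ge1-\sqrt e$, Propositions~\ref{prop:rank} and~\ref{prop:corr} give
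\begin{equation}
\label{eq:recall}
nR_{[1,t]}\ge\frac2\pi\,(1-\sqrt e)^2\,k .
\end{equation}

\subsection{The lower bound for LSTM networks}
An LSTM unit computes
\[
s(t)=f(t)s(t-1)+i(t)\,ci(t),\qquad h(t)=o(t)\tanh s(t).
\]
Here $f,i,o$ are logistic functions $\sigma$ of affine forms in $(x(t),h(t-1))$, and $ci$ is the $\tanh$ of such a form. The initial state is zero.

\begin{thm}
\label{thm:lstm}
Let $k\ge16$ and $4\log_2k\le r\le k$ be integers. There is an LSTM network with $4r+6$ units that reads $k$ scalar inputs, and a readout with one hidden $\tanh$ layer and outputs $M_1,\dots,M_k$, such that for all $i$
\[
\E(M_i-\sign x(i))^2\le\frac1{20},\qquad \E\|\nabla M_i\|^2\le\frac{Ck}{r}.
\]
For a uniform query $i$, this network has $nR_{[1,k]}\le Ck$. Every prefix-coded message that reproduces its output with mean squared error $1/20$ has mean length at least $k/4$.
\end{thm}

Thus \eqref{eq:recall} is sharp up to a constant. After a rescaling of the output, so is Theorem~\ref{thm:memory}, in each of $n$, $R$ and $\varepsilon$.

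\begin{proof}
The idea is to clip the inputs so that few of them are undecided between $-1$ and $1$. Only those inputs need a state variable of their own.

Put $\eta=r/(24k)$, and let $\varphi(x)$ be $x/\eta$ clipped to $[-1,1]$. Let $\theta$ equal $1$ on $[-\eta,\eta]$, vanish outside $[-2\eta,2\eta]$, and be linear in between. Let $\chi$ equal $1$ below $r-1$, vanish above $r$, and be linear in between. Define
\[
A=\sum_t\theta(x(t)),\qquad y_i=\chi(A)\,\varphi(x(i)).
\]
The number of $t$ with $|x(t)|<2\eta$ is at least $A$, and it is binomial with mean at most $r/12$. By Chernoff's bound, it reaches $r/2$ with probability at most $2^{-r/2}\le k^{-2}$. Hence
\[
\E(y_i-\sign x(i))^2\le0.8\eta+k^{-2}<\frac1{20},\qquad
\E\|\nabla y_i\|^2\le\frac2\eta+\frac2{k\eta^2}\le\frac{Ck}r .
\]
It remains to approximate $y$ in $W^{1,2}$ by an LSTM network.

Let $\Sigma$ be the set of points of $[-1,1]^k$ with at most $r$ coordinates different from $\pm1$. Choose algebraically independent $\lambda_1,\dots,\lambda_{2r+1}\in(0,1)$, and put $(\Pi v)_j=\sum_t\lambda_j^{k-t}v_t$.

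The map $\Pi$ is injective on $\Sigma$. Indeed, a difference $d$ of two points of $\Sigma$ has integer coordinates outside a set of size at most $2r$. So $\sum_td_t\lambda^{k-t}$ is a combination of at most $2r+1$ linearly independent integer polynomials: the monomials from that set and, if it is nonzero, the remaining sum. Their values at the $\lambda_j$ form a matrix of full column rank, so $\Pi d=0$ forces $d=0$.

The difference of two faces of $\Sigma$ is a polytope that meets $\ker\Pi$ at most at $0$. The cone it generates is closed, so $\|\Pi d\|\ge c\|d\|$ on it for some $c>0$. Thus the inverse of $\Pi|_\Sigma$ is Lipschitz and has a bounded Lipschitz extension. Since $\varphi(x)\in\Sigma$ whenever $\chi(A)\ne0$, it follows that $y=\Gamma(\zeta)$, where $\zeta=(A,\Pi\varphi(x))$ and $\Gamma$ is Lipschitz.

Mollifications of $\Gamma$, composed with $\zeta$, converge to $y$ weakly in $W^{1,2}$. By Mazur's lemma, convex combinations of them converge strongly, so $\Gamma$ may be taken smooth. The range of $\zeta$ is bounded, and networks with one hidden $\tanh$ layer are $C^1$-dense on compact sets \cite{HSW}. So $\Gamma$ may be taken to be such a network.

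Finally, $\zeta$ is an affine function of $2(2r+1)+4$ sums of the form
\[
\sum_t\lambda^{k-t}(x(t)-b)_+,\qquad 0<\lambda\le1 .
\]
For each sum take one unit with
\[
f=\min(\lambda,1-\delta),\qquad o=\tfrac12,\qquad i=\sigma((x-b)/\delta),\qquad ci=\tanh(\delta(x-b)).
\]
As $\delta\to0$, $2h(k)/\delta$ converges to the sum in $W^{1,2}$ by dominated convergence. The readout has a bounded continuous derivative, so the outputs converge as well.

A message that reproduces the output with error $1/20$ reproduces the signs with mean squared error at most $1/5$. It therefore gives the queried sign with probability at least $4/5$. By Fano's inequality, its entropy exceeds $k/4$ bits.
\end{proof}

This cost belongs to the penalty, and training with noise of a fixed size does not share it. Take one unit with $f=1/3$, $i=o=1/2$ and $ci=\tanh(x/\delta)$. As $\delta\to0$ its state determines all $k$ signs, and a fixed readout recovers them. Under input noise of standard deviation $\nu$, the mean squared output perturbation tends to $\frac4\pi\arctan\nu$ for every $k$. Yet \eqref{eq:recall} forces the penalty to be of order at least $k$. So the equivalence of \cite{Bishop} is not uniform in the sequence length.

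\subsection{The upper bound of the running memory}
Theorem~\ref{thm:memory} compresses the past once. Compressing it at every step would add up $T$ errors, and the next result avoids this. A \emph{one-pass algorithm} reads the inputs in order and carries only a binary word from one step to the next. It knows the time, may read random seeds that are independent of the input, and may do any computation within a step.

\begin{thm}
\label{thm:stream}
Let $\ell=1+\lfloor\log_2T\rfloor$. For every $\varepsilon>0$ there is a one-pass algorithm whose output $\hat M$ satisfies $\E\|\hat M-M\|^2\le\varepsilon^2$. At every time, its word has mean length at most $C(\ell+nR\ell^2/\varepsilon^2)$.
\end{thm}

\begin{proof}
The scheme is a form of merge-and-reduce \cite{BS}. List the dyadic intervals $J_1,\dots,J_N$ contained in $[1,T]$ by their right endpoints, with shorter intervals first in case of a tie. Take the words $U_J$ from \eqref{eq:block} with $\beta=1+4nR\ell/\varepsilon^2$.

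Start from $x$ and process the intervals in order. To process $J$, compute $U_J$ from the current sequence. Then replace the entries in $J$ by a fresh sample from their conditional law given $U_J$ and the earlier entries. This step preserves the Gaussian law. Its Markov operator $P_J$ is the conditional expectation in \eqref{eq:block}, so it is an orthogonal projection of $L^2$. Let $\hat x$ be the final sequence and $\hat M=M(\hat x)$.

An interval processed after $J$ either contains $J$ or lies to its right. Hence at time $t$ the current prefix can be rebuilt, from left to right, from the seeds and the words of the maximal dyadic intervals in $[1,t]$. There are at most $\ell$ such words, each of mean length at most $C\beta$. They are all that the algorithm keeps.

The error is bounded by the argument of the quantum union bound \cite{Gao}. Put $Q_j=1-P_{J_j}$, $g_0=M$, $g_j=P_{J_j}g_{j-1}$ and $\Delta=\langle M,M-g_N\rangle$, so that $\E\|\hat M-M\|^2=2\Delta$. One has
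\[
\Delta=\sum_j\langle Q_jM,Q_jg_{j-1}\rangle,\qquad
\sum_j\|Q_jg_{j-1}\|_2^2=\|M\|_2^2-\|g_N\|_2^2\le2\Delta .
\]
The Cauchy inequality gives $\Delta\le2\sum_j\|Q_jM\|_2^2$. Every time lies in at most $\ell$ intervals, so \eqref{eq:block} yields $2\Delta\le4nR\ell/\beta\le\varepsilon^2$.
\end{proof}

\section{The Learning Problem}
\label{sec:learning}
In this section $X=Y=1$. Vector inputs can be fed one coordinate at a time, which replaces $n$ by $n+X$ and $T$ by $XT$. Let $H_\alpha$ be the orthonormal Hermite polynomials. Gaussian hypercontractivity \cite{OD} states that $\|p\|_s\le(s-1)^{D/2}\|p\|_2$ for $s\ge2$ and every scalar or vector polynomial $p$ of degree at most $D$. It turns a short message into a matrix of low rank.

\begin{prop}
\label{prop:lowrank}
Let $F\in W^{1,2}$ satisfy $\E\|DF\|^2=\rho$ and $(\E\|DF\|_*)^2\le n\rho$. Let $A$ be the matrix whose rows are the Hermite coefficients of $F$ of degrees $1,\dots,D$. For $0<\delta\le1$, there is a matrix of rank at most $(2^Dn/\delta)^{CD}$ within Frobenius distance $\delta\sqrt\rho$ of $A$.
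\end{prop}

\begin{proof}
Assume $\E F=0$ and $\rho=1$, so that $\|F\|_2\le1$ by the Poincar\'e inequality. Proposition~\ref{prop:code} gives a word $U$ of entropy at most $Cn/\delta^2$ such that $\bar F=\E[F\mid U]$ satisfies $\|F-\bar F\|_2\le\delta/3$.

Put $\eta=9^{-D}(\delta/3)^4$ and $B=Cn/(\delta^2\eta)\ge2$. Call a value of $U$ rare if its probability is below $e^{-B}$. By Markov's inequality, $U$ is rare with probability at most $\eta$. By hypercontractivity and duality, the part of $\bar F1_{\rm rare}$ of degree at most $D$ has norm at most
\[
3^{D/2}\|\bar F1_{\rm rare}\|_{4/3}\le3^{D/2}\eta^{1/4}=\delta/3 .
\]
For a value $u$ that is not rare, put $m_u=(\E[H_\alpha\mid U=u])_{1\le|\alpha|\le D}$. If $p$ has degree at most $D$ and $\|p\|_2=1$, then H\"older's inequality gives
\[
\E[p\mid U=u]\le\Pr(U=u)^{-1/B}\|p\|_B\le eB^{D/2}.
\]
Hence $\|m_u\|\le eB^{D/2}$. The coefficient matrix of the rest of $\bar F$ is $\sum_u\Pr(U=u)\,m_u\bar F(u)^T$, summed over the values that are not rare. Its singular values add up to at most $eB^{D/2}$. Keeping the largest $r$ of them leaves a Frobenius error at most $eB^{D/2}/\sqrt r$. This is at most $\delta/3$ once $r\ge9e^2B^D/\delta^2$.
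\end{proof}

\begin{thm}
\label{thm:cover}
Let $T\ge2$, $R_0,\varepsilon>0$, $\ell=\lceil\log_2T\rceil$ and $D=\lceil4R_0/\varepsilon^2\rceil$. Consider the functions $M-\E M$, where $M$ ranges over all networks \eqref{eq:net} with $n$ state variables and $R\le R_0$. They can be covered by $N$ balls of radius $\varepsilon$ in $L^2$, where
\[
\log N\le T\,(2^Dn\ell)^{CD}.
\]
\end{thm}

\begin{proof}
Rescale so that $\varepsilon=1$, and add unused inputs so that $T=2^\ell$. Write $M-\E M=\sum_{\alpha\ne0}a_\alpha H_\alpha$. Then $\sum|\alpha|a_\alpha^2=R\le D/4$, so the terms with $|\alpha|>D$ have norm at most $1/2$. The other terms will be approximated by a dyadic version of the tensor-train decomposition \cite{Oseledets}.

\emph{Step 1: one matrix for each cut.} Let $J$ be a dyadic interval of length at least $2$. Let $J^-$ and $J^+$ be its halves, and let $c$ be the last time in $J^-$. Consider the Hermite polynomials of degree at most $D$ in the inputs after $c$ whose first variable lies in $J^+$. Let $F_J(x(1),\dots,x(c))$ be the coefficients of $M$ with respect to them, and put $\rho_J=\E\|DF_J\|^2$.

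A multi-index $\alpha$ contributes at most $|\alpha|a_\alpha^2$ to $\rho_J$. It contributes only if $J$ contains one of the last $D$ points of its support, which leaves at most $D\ell$ intervals. Therefore
\begin{equation}
\label{eq:sumrho}
\sum_J\rho_J\le D\ell R\le D^2\ell .
\end{equation}
Take $\delta=(2^{D+2}D^2\sqrt\ell)^{-1}$. By Propositions~\ref{prop:rank} and~\ref{prop:lowrank}, the coefficient matrix $A_J$ of $F_J$ is within $\delta\sqrt{\rho_J}$ of a matrix of rank at most $r$, where $r\le(2^Dn\ell)^{CD}$.

\emph{Step 2: projections.} Fix the ordered list of nonzero exponents of $\alpha$, and let $d$ be its length. There are fewer than $2^D$ such lists. The corresponding coefficients form an array $a(t_1,\dots,t_d)$ with $t_1<\dots<t_d$. Let $J_j$ be the dyadic interval with $t_j\in J_j^-$ and $t_{j+1}\in J_j^+$.

Fix $j<d$. The entries with $J_j=J$ form a submatrix of $A_J$, with rows $(t_1,\dots,t_j)$ and columns $(t_{j+1},\dots,t_d)$. Its columns can be projected onto a subspace of dimension at most $r$ with error at most $\delta\sqrt{\rho_J}$. Let $V_j(t_1,\dots,t_j;J)\in\R^r$ be the row vector of values of an orthonormal basis of this subspace, padded with zeros.

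These projections, taken over all $J$, form an orthogonal projection $\Pi_j$ on arrays. By \eqref{eq:sumrho}, $\|a-\Pi_ja\|\le\delta D\sqrt\ell$. Hence $\tilde a=\Pi_1\cdots\Pi_{d-1}a$ satisfies
\[
\|a-\tilde a\|\le\sum_j\|a-\Pi_ja\|\le2^{-D-2}.
\]
The total error over all lists is at most $1/4$.

\emph{Step 3: counting.} Applying $\Pi_{d-1},\dots,\Pi_1$ in turn gives
\[
\tilde a(t_1,\dots,t_d)=W_1(t_1;J_1)\,W_2(t_2;J_1,J_2)\cdots W_d(t_d;J_{d-1}).
\]
Here $W_1=V_1$, and
\[
W_j(t;J,J')=\sum_sV_{j-1}(s;J)^TV_j(s,t;J')\quad(1<j<d),\qquad
W_d(t;J)=\sum_sV_{d-1}(s;J)^Ta(s,t).
\]
The sums run over increasing tuples $s$ that end in $J^-$. If $d=1$, take $W_1=a$.

All entries of the $W_j$ are bounded by $D$, by the Cauchy inequality. The intervals $J$ and $J'$ must contain $t$, so there are at most $2^DDT\ell^2r^2$ entries over all lists. Each array $\tilde a$ has at most $T^D$ entries, and each of them is a sum of at most $r^D$ products of at most $D$ factors. Rounding the $W_j$ to a grid of step $(2DrT)^{-CD}$ therefore changes the function by at most $1/4$. The total error is at most $1$, and
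\[
\log N\le2^DDT\ell^2r^2\cdot CD\log(2DrT),
\]
which is the stated bound.
\end{proof}

Neither the factor $T$ nor a power $n^{\Omega(D)}$ can be removed for this class. With $n\ge2$, a network can store a block of $n-1$ inputs and add any polynomial of them to its last state variable. Let $d=\lfloor R_0/(4\varepsilon^2)\rfloor\ge1$. The sums of homogeneous multilinear polynomials of degree $d$ in the blocks form a space of dimension
\[
\Bigl\lfloor\frac T{n-1}\Bigr\rfloor\binom{n-1}{d}.
\]
The class contains the ball of radius $2\varepsilon$ in this space, so $\log_2N$ is at least this dimension. For $n=T+1$ it equals $\binom Td$, so the penalty alone does not give a nearly linear bound. The state dimension alone gives no bound, as the functions $\sin(\lambda x(1))$ show.

Theorem~\ref{thm:cover} yields a learning procedure. Suppose that the labels lie in $[-1,1]$, with any conditional law given $x$, and that $\varepsilon\le1$. Add to the centers of the cover the constants from an $\varepsilon$-grid of $[-1,1]$, and clip the results to $[-1,1]$. Choose from this finite set the function with the least empirical squared error.

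Every network of the class with outputs in $[-1,1]$ is within $2\varepsilon$ of the set in $L^2$, and this changes the risk by at most $8\varepsilon$. By Hoeffding's inequality,
\[
C\varepsilon^{-2}\Bigl(T(2^Dn\ell)^{CD}+\log\frac1{\varepsilon p}\Bigr)
\]
examples suffice, with probability $1-p$, to come within $9\varepsilon$ of the best mean squared error of all these networks. For fixed $n$, $R_0$ and $\varepsilon$ this is nearly linear in $T$, whatever the weights and the activations are.

\section{Conclusion}
\label{sec:conclusion}
A Tikhonov penalty $R$ limits each real state variable to $O(R/\varepsilon^2)$ useful bits, and LSTM units can use that many. The same limit makes the network computable in one pass with polylogarithmic memory, and learnable from a nearly linear number of examples. These conclusions hold for every regularizer that bounds the output perturbation, because they use only the input--output map and the dimension of the state.

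The results concern mean squared error and mean message length, for inputs that are Gaussian or Lipschitz images of Gaussians. The learning procedure is not computationally efficient, and it does not close the distribution-free gap of \cite{KS}. The best powers of $\log T$ in Theorems~\ref{thm:stream} and~\ref{thm:cover} remain open.

\begin{thebibliography}{99}
\small
\bibitem{Abelson} H. Abelson. Lower bounds on information transfer in distributed computations. \emph{J. ACM}, 27, 1980.
\bibitem{Arora} S. Arora et al. Simple linear attention language models balance the recall-throughput tradeoff. arXiv:2402.18668.
\bibitem{BL} D. Bakry and M. Ledoux. L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. \emph{Invent. Math.}, 123, 1996.
\bibitem{BS} J. Bentley and J. Saxe. Decomposable searching problems I. \emph{J. Algorithms}, 1, 1980.
\bibitem{Bishop} C. Bishop. Training with noise is equivalent to Tikhonov regularization. \emph{Neural Computation}, 7, 1995.
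\bibitem{CLZ} M. Chen, X. Li and T. Zhao. On generalization bounds of a family of recurrent neural networks. \emph{AISTATS}, 2020.
\bibitem{Dambre} J. Dambre, D. Verstraeten, B. Schrauwen and S. Massar. Information processing capacity of dynamical systems. \emph{Scientific Reports}, 2, 2012.
\bibitem{PA} A. Fathollah Pour and H. Ashtiani. On the role of noise in the sample complexity of learning recurrent neural networks: exponential gaps for long sequences. arXiv:2305.18423.
\bibitem{Gao} J. Gao. Quantum union bounds for sequential projective measurements. \emph{Phys. Rev. A}, 92, 2015.
\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inf. Theory}, 51, 2005.
\bibitem{HS} S. Hochreiter and J. Schmidhuber. Long short-term memory. \emph{Neural Computation}, 9, 1997.
\bibitem{HSW} K. Hornik, M. Stinchcombe and H. White. Universal approximation of an unknown mapping and its derivatives using multilayer feedforward networks. \emph{Neural Networks}, 3, 1990.
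\bibitem{Integrated} \emph{Integrated minimum mean-square error and entropic optimal transport}. arXiv:2612.49174.
\bibitem{Jaeger} H. Jaeger. Short term memory in echo state networks. GMD Report 152, 2002.
\bibitem{Jelassi} S. Jelassi, D. Brandfonbrener, S. Kakade and E. Malach. Repeat after me: transformers are better than state space models at copying. \emph{ICML}, 2024.
\bibitem{KM} M. Karpinski and A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. \emph{J. Comput. Syst. Sci.}, 54, 1997.
\bibitem{KS} P. Koiran and E. Sontag. Vapnik--Chervonenkis dimension of recurrent neural networks. \emph{Discrete Appl. Math.}, 86, 1998.
\bibitem{LE} C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. arXiv:1701.02827.
\bibitem{MO} W. Maass and P. Orponen. On the effect of analog noise in discrete-time analog computations. \emph{Neural Computation}, 10, 1998.
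\bibitem{MS} D. Mikulincer and Y. Shenfeld. On the Lipschitz properties of transportation along heat flows. \emph{Geometric Aspects of Functional Analysis}, 2023.
\bibitem{MH} J. Miller and M. Hardt. Stable recurrent models. arXiv:1805.10369.
\bibitem{MN} E. Milman and J. Neeman. The Gaussian double-bubble and multi-bubble conjectures. \emph{Ann. of Math.}, 195, 2022.
\bibitem{MX} E. Milman and B. Xu. Standard bubbles (and other M\"obius-flat partitions) on model spaces are stable. arXiv:2504.11185.
\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{Oseledets} I. Oseledets. Tensor-train decomposition. \emph{SIAM J. Sci. Comput.}, 33, 2011.
\bibitem{SS} H. Siegelmann and E. Sontag. On the computational power of neural nets. \emph{J. Comput. Syst. Sci.}, 50, 1995.
\bibitem{Synth} \emph{Synthetic geometry of measure-valued maps}. arXiv:2612.50625.
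\bibitem{Turkin} A. Turkin. Tikhonov regularization for long short-term memory networks. arXiv preprint, 2017.
\bibitem{WM} L. Wu and J. Moody. A smoothing regularizer for feedforward and recurrent neural networks. \emph{Neural Computation}, 8, 1996.
\end{thebibliography}

\end{document}
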